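# Max-min Optimal Prior-Free Rebates for Monotone Games, with a Short Proof by Discounting the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block builder who returns Maximal Extractable Value (MEV) to users must expect them to report extra identities. Mazorra and Della Penna model this problem with monotone cooperative games. Using a supremum of Shapley payoffs over Sybil attacks, they place the best worst-case rebate share for $n$ players between $1/2^{n-1}$ and $n/2^{n-1}$. We give a short proof that needs no supremum and finds the exact value, $n/2^{n-1}$. It multiplies each player's Shapley value by $(d+1)/2^d$, where $d$ counts the players that affect its marginal contribution. Resistance to copying and splitting then reduces to comparing two binomial coefficients. We also prove their theorem's claims about the original operator, with one necessary qualification: its marginality holds if the supremum ranges over repeated copies and splits, and fails if it ranges over all monotone Sybil extensions.

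## 1 Introduction

A permissionless protocol that shares revenue with its users cannot tell how many of them stand behind the accounts it pays. A user may submit the same contribution several times, or cut it into pieces that are useful only together. The Shapley value can reward both manipulations. A Sybil-proof rebate therefore withholds part of the value, and the designer wants to know how much can still be returned.

Mazorra and Della Penna [1] study this question for monotone games. Their main theorem, the max-min theorem of [1, Section 4.3], concerns an operator $\psi$ that computes the best Shapley payoff a player could reach with Sybils and divides it by $2^{n-1}$. The theorem says that $\psi$ is symmetric, marginal, Sybil-proof and free of deficit. It also says that $\psi$ returns a share $1/2^{n-1}$ in the worst case, which is within a factor $n$ of the optimum.

The optimization over attacks can be dropped. It is enough to multiply the Shapley value of the reported game by a suitable discount. The budget and welfare bounds then follow from the efficiency of the Shapley value, and Sybil-proofness follows from one displayed inequality.

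### 1.1 Related work

The model, the axioms, the operator $\psi$ and the upper bound $n/2^{n-1}$ come from [1], and we know of no other proof of its main theorem. The same authors showed in [2] that a fixed reward can be divided in a Sybil-proof way by shrinking it to the fraction $n/2^{n-1}$. Our discount is this factor, applied to a player and those it interacts with.

In weighted voting games, Aziz, Bachrach, Elkind and Paterson [3, Theorem 5] proved that splitting in two multiplies a player's Shapley payoff by at most $2n/(n+1)$. The proof of Proposition 4 adapts their idea of fixing the order of the other players. As we recall it, Lasisi and Allan [4] extend the voting bound to $k$ identities. Burnat and Davidson [5, Proposition 4.3] compute the gain $nk/(n+k-1)$ in unanimity games.

In data markets, Agarwal, Dahleh and Sarkar [6] deter replication by penalizing Shapley values exponentially according to a similarity measure. Han et al. [7] study replication under semivalues in submodular games. In the MEV setting, Sarenche and Liu [8] give a capped Shapley mechanism with Bayesian guarantees against copied submissions.

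### 1.2 Our contributions

All results concern monotone games with $v(\emptyset)=0$. As in [1], Sybil-proofness refers to copies and splits unless it is called general.

- **Short proof with the exact constant.** One explicit operator satisfies all five axioms named in the max-min theorem and attains the optimal share $n/2^{n-1}$ (Theorem 1).
- **The original operator.** We prove the claims about $\psi$ without auxiliary results (Theorem 2). Marginality is proved for the supremum over repeated copies and splits. A two-player example shows that it is false for the supremum over all monotone extensions (Proposition 3).
- **No player loses.** The new operator pays every player at least as much as $\psi$. So does a uniformly discounted variant, which is strongly monotonic and general Sybil-proof (Proposition 4). This is not needed for the two theorems.

## 2 Example: Liquidity providers with separate opportunities

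Start with the cycle from [1]. Providers $1,2,3$ own three pools that together create an arbitrage worth $1$. Add a provider $4$ whose pool creates an unrelated arbitrage, also worth $1$. The Shapley payments are $(\frac13,\frac13,\frac13,1)$. By routing its pool through a fake token under two identities, provider $1$ raises its total from $\frac13$ to $\frac12$.

Now discount by $(d+1)/2^d$. Each member of the honest cycle interacts with $d=2$ others and receives $\frac34\cdot\frac13=\frac14$. After the attack $d=3$, so each of the two identities receives $\frac12\cdot\frac14=\frac18$, and the attack gains nothing. Provider $4$ has $d=0$ and keeps its whole payment in both cases.

## 3 Preliminaries

A *game* on a set $N$ of $n$ players is a monotone function $v:2^N\to\mathbb R_+$ with $v(\emptyset)=0$. The marginal contributions of player $i$ are
$$D_iv(S)=v(S\cup\{i\})-v(S),\qquad S\subseteq N\setminus\{i\}.$$
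For $\emptyset\ne R\subseteq N$, the unanimity game $w_R$ equals $1$ on supersets of $R$ and $0$ elsewhere.

The *Shapley value* $\phi_i(v)$ [9] is the expectation of $D_iv(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order of $N$. Along any order the marginal contributions are nonnegative and telescope, so
$$\phi_i(v)\ge0,\qquad \sum_{i\in N}\phi_i(v)=v(N).\tag{1}$$

Suppose that $i$ uses a set $K$ of $k$ identities, counting the original one, so that $K\cap N=\{i\}$. A *Sybil extension of $v$ by $i$* is a game $\bar v$ on the $n+k-1$ players of $N\cup K$ such that
$$\bar v(S)=v(S),\qquad \bar v(S\cup K)=v(S\cup\{i\})\qquad\text{for all }S\subseteq N\setminus\{i\}.$$
The *copy* and the *split* are the extensions
$$\bar v(S\cup T)=v(S)+g(T)\,D_iv(S),\qquad S\subseteq N\setminus\{i\},\ T\subseteq K,\tag{2}$$
with $g(T)=\mathbf 1[T\neq\emptyset]$ and $g(T)=\mathbf 1[T=K]$, respectively. Any extension of the form (2) satisfies
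$$D_j\bar v(S\cup T)=D_jg(T)\,D_iv(S),\qquad j\in K,\ T\subseteq K\setminus\{j\}.\tag{3}$$

An *operator* $\tau$ assigns a payment $\tau_i(v)\geq 0$ to each player of each game. Its welfare is $W(\tau,v)=\sum_i\tau_i(v)$. We use the following axioms of [1].

- **Symmetry (S):** if exchanging $i$ and $j$ leaves $v$ unchanged, then $\tau_i(v)=\tau_j(v)$. This holds whenever the definition of $\tau$ ignores the players' names.
- **Marginality (M):** $D_iv=D_iu$ implies $\tau_i(v)=\tau_i(u)$.
- **Strong monotonicity (SM):** $D_iv\ge D_iu$ implies $\tau_i(v)\ge\tau_i(u)$. This implies (M).
- **Sybil-proofness (SP):** $\sum_{j\in K}\tau_j(\bar v)\le\tau_i(v)$ for every copy and every split.
- **General Sybil-proofness (GSP):** the same inequality holds for every Sybil extension.
- **Sybil-proof optimality (SPO):** for every $R$, $\tau_i(w_R)$ equals $2^{1-|R|}$ if $i\in R$ and $0$ otherwise.
- **No deficit (ND):** $W(\tau,v)\le v(N)$.

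As in [1], $\mathcal M$ is the class of operators satisfying (S), (M), (SPO) and (ND). The *worst-case share* $r_n(\tau)$ is the infimum of $W(\tau,v)/v(N)$ over games on $N=[n]$ with $v(N)>0$. It is attained for each operator constructed below.

## 4 Sybil-proof rebates

The operator of [1] is
$$\psi_i(v)=\frac{\Psi_i(v)}{2^{n-1}},\qquad \Psi_i(v)=\sup_{\bar v}\sum_{j\in K}\phi_j(\bar v),$$
where $\bar v$ ranges over Sybil extensions of $v$ by $i$ (Section 4.2 makes the range precise). The max-min theorem asserts that $\psi$ satisfies (S), (M), (SP) and (ND), that $r_n(\psi)=1/2^{n-1}$, and that
$$\frac1{2^{n-1}}\ \le\ \max_{\tau\in\mathcal M}r_n(\tau)\ \le\ \frac n{2^{n-1}}.\tag{4}$$
We first solve the max-min problem without $\psi$, and then return to $\psi$. The proofs are in the appendix.

### 4.1 Discounted Shapley rebate

Call $\ell\neq i$ a *partner* of $i$ if $D_iv(S\cup\{\ell\})\ne D_iv(S)$ for some $S\subseteq N\setminus\{i,\ell\}$. If $i$ has $d$ partners in $v$, set
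$$\rho_i(v)=\frac{d+1}{2^d}\,\phi_i(v).$$

**Theorem 1.** *On monotone games with $v(\emptyset)=0$, the operator $\rho$ satisfies (S), (M), (SP), (SPO) and (ND). For every $n\geq1$,*
$$\max_{\tau\in\mathcal M}r_n(\tau)=r_n(\rho)=\frac n{2^{n-1}}.$$

This proves (4) and closes its gap. The reason for Sybil-proofness is that each extra identity becomes a partner of the others, which at least halves what each of them receives.

**Observation.** The maximum is unchanged if (SP) is added to the definition of $\mathcal M$ or replaces (SPO) there. The operator $\rho$ qualifies in both cases, and the halving argument of [1, 2] gives the upper bound. Namely, let $a_m$ be the common payment in the $m$-player game $w_{[m]}$. Then $a_1\le1$ by (ND), and splitting one player in two gives $2a_{m+1}\le a_m$. Hence $na_n\le n/2^{n-1}$.

### 4.2 The supremum operator

The extensions in the supremum are not formally specified in [1], and the text supports two readings.

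- **Narrow:** the extensions obtained by a finite, possibly empty, sequence of copies and splits of $i$'s identities. This fits the proof of marginality in [1], which applies the same Sybil operation to two different games.
- **Wide:** all monotone Sybil extensions. This fits the use of the word "general" in the definition of $\psi$.

**Theorem 2.** *On monotone games with $v(\emptyset)=0$, and under either reading, $\psi$ satisfies (S), (SP) and (ND), and*
$$r_n(\psi)=\frac1{2^{n-1}},\qquad \max_{\tau\in\mathcal M}r_n(\tau)=n\,r_n(\psi).$$
*Under the narrow reading it also satisfies (SM), and hence (M). Under the wide reading it also satisfies (GSP).*

The arguments here for (ND), (SP) and the lower bound on $r_n(\psi)$ are those of [1]. For the upper bound on $r_n(\psi)$, where [1] appeals to [2], we evaluate a single game.

Theorem 2 gives every clause of the max-min theorem under the narrow reading, and every clause except (M) under the wide one. That exception cannot be removed.

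**Proposition 3.** *Under the wide reading, $\psi$ violates (M). Under either reading, $\psi$ violates (SPO).*

In particular $\psi\notin\mathcal M$. Even the lower bound in (4) therefore needs another operator, which Theorem 1 supplies.

### 4.3 A strongly monotonic variant

The proof in [1] aims at (SM) and (GSP), although its theorem states only (M) and (SP). A uniform discount gives both stronger properties at once.

**Proposition 4.** *On monotone games with $v(\emptyset)=0$, the operator $\sigma_i(v)=\frac n{2^{n-1}}\phi_i(v)$ satisfies (S), (SM), (GSP) and (ND), and $r_n(\sigma)=n/2^{n-1}$. Under either reading, for every game and player,*
$$\psi_i(v)\le\sigma_i(v)\le\rho_i(v).$$

For $n\ge2$ we have $\psi_1(w_{\{1\}})=2^{1-n}<1=\rho_1(w_{\{1\}})$. So $\psi$ is Pareto-dominated by a Sybil-proof member of $\mathcal M$. This confirms the conjecture in [1, Section 4.3] that $\psi$ is not Pareto-optimal.

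## 5 Discussion & Open questions

The optimal worst-case share over monotone games equals the share that [2] found for a fixed reward. Allowing arbitrary complementarities between the players thus costs nothing further in the worst case.

The two discounts serve different purposes. The operator $\rho$ does not penalize a player for unrelated activity, but it reacts to arbitrarily small interactions. For example, adding $\varepsilon w_{\{1,2,3\}}$ to $w_{\{1\}}$, with $0<\varepsilon<1$, lowers $\rho_1$ from $1$ to $(3+\varepsilon)/4$, so $\rho$ violates (SM). The operator $\sigma$ satisfies (SM), but it discounts everyone and gives up (SPO). Two questions from [1] remain: describing the undominated Sybil-proof operators, and estimating rebates efficiently while preserving their incentives.

## Appendix: Proofs

**Proof of Theorem 1.** Let $P$ be the set of partners of $i$, and let $d=|P|$. Removing non-partners one at a time shows that $D_iv(S)=D_iv(S\cap P)$. In a random order, the partners preceding $i$ form a given set $S\subseteq P$ with probability $|S|!\,(d-|S|)!/(d+1)!$. Hence
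$$\rho_i(v)=\frac1{2^d}\sum_{S\subseteq P}\frac{D_iv(S)}{\binom d{|S|}}.\tag{5}$$

- **Symmetry and marginality.** Formula (5) uses only $D_iv$ and ignores names.

- **No deficit and welfare.** The factor $(d+1)/2^d$ is nonincreasing on the integers $0\le d\le n-1$, so it lies between $n/2^{n-1}$ and $1$. By (1),
$$\frac n{2^{n-1}}\,v(N)\le W(\rho,v)\le v(N).$$

- **Optimality.** In $w_R$, a player outside $R$ has zero marginal contributions. For $i\in R$ we have $P=R\setminus\{i\}$, and only $S=P$ contributes to (5), giving $2^{1-|R|}$. So (SPO) holds and $\rho\in\mathcal M$. By (SPO), every $\tau\in\mathcal M$ has $W(\tau,w_N)=n/2^{n-1}$. Therefore $r_n(\tau)\le n/2^{n-1}=r_n(\rho)$.

- **Sybil-proofness.** Let $\bar v$ be a copy or a split, and let $j\in K$. The number $D_jg(T)$ is $1$ at a single set $T=T_j$ and $0$ elsewhere, where $T_j=\emptyset$ for a copy and $T_j=K\setminus\{j\}$ for a split. If $D_iv\equiv0$, then by (3) no identity is paid. Otherwise (3) shows that the partners of $j$ are exactly $P\cup(K\setminus\{j\})$, and (5) gives
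$$\rho_j(\bar v)=\frac1{2^{d+k-1}}\sum_{S\subseteq P}\frac{D_iv(S)}{\binom{d+k-1}{|S|+|T_j|}}\ \le\ \frac{\rho_i(v)}{2^{k-1}}.$$
Here $\binom{d+k-1}{|S|+|T_j|}\ge\binom d{|S|}$ because $S\mapsto S\cup T_j$ is injective. Sum over the $k$ identities and use $k\le2^{k-1}$. ∎

**Proof of Theorem 2.** Call an extension *admissible* if the chosen reading allows it. Symmetry holds because the definition of $\psi$ ignores names.

- **No deficit and welfare.** The trivial extension and (1) give $\phi_i(v)\le\Psi_i(v)\le v(N)$. Summing,
$$2^{1-n}v(N)\le W(\psi,v)\le n2^{1-n}v(N)\le v(N).$$
The left inequality is tight for $v=w_{\{1\}}$. Indeed, $\Psi_1(v)=1$. In an extension by $i\ne1$ we have $\bar v(S\cup K)=\bar v(S)$ for all $S\subseteq N\setminus\{i\}$, so by monotonicity no identity contributes anything, and $\Psi_i(v)=0$. Thus $r_n(\psi)=2^{1-n}$, and Theorem 1 gives the second equality of the statement.

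- **Sybil-proofness.** Let $\bar v$ be admissible and let $j\in K$. An admissible extension of $\bar v$ by $j$, with identities $L$, is an admissible extension of $v$ by $i$, with identities $K\cup L$. Shapley values are nonnegative, so $\Psi_j(\bar v)\le\Psi_i(v)$. Hence
$$\sum_{j\in K}\psi_j(\bar v)\le k2^{1-k}\psi_i(v)\le\psi_i(v).$$
This gives (SP) under both readings and (GSP) under the wide one.

- **Strong monotonicity, narrow reading.** Copying or splitting an identity in a game of the form (2) just copies or splits that identity in $g$. So a fixed sequence of these operations yields (2) with a monotone $g$ that does not depend on $v$. By (3), $\sum_{j\in K}\phi_j(\bar v)$ is then a fixed nonnegative linear combination of the numbers $D_iv(S)$. A supremum of such combinations is nondecreasing in $D_iv$. ∎

**Proof of Proposition 3.** On $N=\{1,2\}$, take $u=w_{\{1\}}$ and $v=w_{\{1\}}+w_{\{2\}}$. Then $D_1u=D_1v\equiv1$ and $\Psi_1(u)\le u(N)=1$.

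Define $\bar v$ on $\{1,2,3\}$ to be $0$ on the empty set, $2$ on the full set and $1$ on all other sets. It is a monotone extension of $v$ by player $1$, with $K=\{1,3\}$. Its three players are interchangeable, so each has Shapley value $2/3$. Under the wide reading, $\Psi_1(v)\ge4/3>\Psi_1(u)$, and (M) fails.

Under either reading, $\psi_1(u)=1/2$, whereas (SPO) requires $1$. ∎

**Proof of Proposition 4.** Properties (S) and (SM) are inherited from $\phi$. Property (ND), the value of $r_n(\sigma)$ and the bound $\sigma\le\rho$ follow from (1) and $n/2^{n-1}\le(d+1)/2^d\le1$. For the rest, we show that every Sybil extension satisfies
$$\sum_{j\in K}\phi_j(\bar v)\le\frac k{n+k-1}\;n\,\phi_i(v).\tag{6}$$

Order $N\cup K$ at random, and condition on the relative order of $N\setminus\{i\}$. Let $S_s$ consist of the first $s$ of these players, for $0\le s\le n-1$. The identities fall into $n$ gaps, where gap $s$ comes after exactly $s$ players of $N\setminus\{i\}$. The marginal contributions of the identities in gap $s$ telescope. By monotonicity, their sum is at most
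$$\bar v(S_s\cup K)-\bar v(S_s)=D_iv(S_s),$$
and it is zero if the gap is empty.

All vectors of gap sizes with sum $k$ are equally likely, since each arises from $k!$ orders. Every gap is therefore occupied with the same probability as the first, namely $k/(n+k-1)$. Finally, the expectation of $\sum_sD_iv(S_s)$ is $n\phi_i(v)$, because in a random order of $N$ player $i$ falls into each gap with probability $1/n$. This proves (6).

Multiplying (6) by $(n+k-1)/2^{n+k-2}$ gives
$$\sum_{j\in K}\sigma_j(\bar v)\le k2^{1-k}\sigma_i(v)\le\sigma_i(v),$$
which is (GSP). Since $k\le n+k-1$, (6) also gives $\Psi_i(v)\le n\phi_i(v)$, that is, $\psi_i(v)\le\sigma_i(v)$. ∎
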